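# The Price of Posterior Updates in Bellman Information Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu (2026) bounds minimax regret by a log-penalized Bellman program. An index selects the information to be charged, and a continuation value adds lookahead to the one-step algorithmic information ratio (AIR). We ask how good the best bound of this form can be for bandits with Gaussian noise. If the reference law may be updated arbitrarily, the best bound equals the minimax regret. If it is updated by Bayes' rule, as in AIR, a Kraft inequality prevents lookahead from cancelling the initial code length, and the long-run value is that of a one-step game. For the model index, the whole program is within a universal constant of the decision-estimation coefficient bound.

For kernel bandits, the worst-case price of posterior updates is $\Theta(T^{1/6})$. On every kernel, a one-step AIR policy on a finite set of actions is within a factor $250T^{1/6}$ of minimax. Conversely, at each horizon there is a kernel with minimax regret $O(T^{5/6})$ on which the program gives a linear bound for every index, state, multiplier and initial law. Up to one logarithm, the separation holds on a fixed translation-invariant kernel along a sequence of horizons.

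## 1 Introduction

Information-theoretic regret bounds usually have two terms. One measures how much loss a single round can force per unit of information, and the other measures how much there is to learn. The information ratio (Russo and Van Roy, 2016), the decision-estimation coefficient (DEC) of Foster et al. (2021), and the AIR of Xu and Zeevi (2025) all have this form. The second term is the main source of the gap between their upper and lower bounds.

Xu (2026) combines two ways of narrowing this gap. The first is to charge only for an index of the environment, as in the model aggregation of Liu, Wei and Zimmert (2025). The second is to replace the one-step calculation by a dynamic program. That paper gives calibration and growth conditions under which the program matches a lower bound, and notes that its examples do not verify them. Its kernel application uses a continuation value that does not depend on the state. This suggests a question: *with the best index and unlimited lookahead, how close does the program come to minimax regret?*

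Particular one-step analyses are known to be loose. Devraj, Van Roy and Xu (2021) show that the Shannon information ratio for the optimal arm cannot give less than order $\sqrt{KT\log K}$ on $K$ arms. Rajaraman et al. (2023) show that DEC bounds based on regression oracles are suboptimal for ridge bandits. A dynamic program might escape such examples, because its continuation value can be negative and offset the code length. We show that, under Bayes' rule, it can never offset more than a fixed fraction.

For general kernels, Ma and Scarlett (2026) prove a lower bound $\widetilde\Omega(\sqrt{T\Gamma_T})$, where $\Gamma_T$ is the maximal information gain. On arbitrary domains the standard upper bound is $\widetilde O(\min\{T,\Gamma_T\sqrt T\})$ (Chowdhury and Gopalan, 2017), so the two can differ by a factor $T^{1/4}$. The characterization of convex classes by Chen et al. (2024) similarly leaves a quadratic gap in sample complexity. We reduce the regret gap for kernels to $T^{1/6}$ and show that the posterior-update program cannot reduce it further.

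### 1.1 Main contributions

1. With unrestricted updates, the program computes the minimax regret against an adversary who switches within a cell of the index. Optimizing the index gives the ordinary minimax regret.
2. With posterior updates, the potential satisfies a Kraft inequality at every history. We also find the exact long-run value for every index. For the model index it is the squared-loss DEC.
3. The largest ratio, over kernels, of the best posterior-update bound to minimax regret is $\Theta(T^{1/6})$, with no logarithmic factors.
4. On $K$ Gaussian arms with $T\ge K\log K$, the best posterior-update bound is $\Theta(\sqrt{KT\log K})$. No index or continuation value removes the logarithm.

### 1.2 Organization

Section 2 defines the bounds being compared. Sections 3 and 4 treat unrestricted and posterior updates. Section 5 gives the kernel results and their scope. Appendix A contains the proofs.

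## 2 Bellman certificates and reference updates

### 2.1 Model and information index

Let $\mathcal X$ be a compact metric space. Let $\Omega$ be a set of continuous functions $f:\mathcal X\to[-1,1]$ that is compact in the uniform norm. In round $t$ the learner chooses a law $p_t$ from the history $H_{t-1}$, draws $X_t\sim p_t$, and observes $O_t=f(X_t)+\xi_t$. The noises are independent standard normal variables, with density $\phi$. Write $\ell_f(x)=\max f-f(x)$ and $\ell_f(p)=\mathbb E_{x\sim p}\ell_f(x)$. The minimax regret is

$$\mathfrak R_T^\star=\inf_{\mathsf{Alg}}\sup_{f\in\Omega}\mathbb E_f\sum_{t=1}^T\ell_f(X_t).$$

An *index* $\chi=(\Omega_y)_{y\in\mathcal Y}$ is a finite cover of $\Omega$ by nonempty Borel cells. Put $L=\log|\mathcal Y|$. This includes the fibers of any index map with finite worst-case code length, and it allows ties.

For finite $\Omega$, the *model index* has singleton cells. For finite $\mathcal R\subseteq\mathcal X$, the *action index* $\chi_{\mathcal R}$ has cells $\{f:y\in\arg\max_{\mathcal R}f\}$, $y\in\mathcal R$. Its truncation error is $\varepsilon_{\mathcal R}=\sup_f\min_{x\in\mathcal R}\ell_f(x)$.

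### 2.2 Certificates

**Definition 2.1 (Bellman certificate).** Fix an index and a multiplier $\gamma>0$. A certificate specifies, as measurable functions of $H_{t-1}$, an action law $p_t$, a positive reference law $q_t\in\Delta(\mathcal Y)$, and a real continuation value $V_t$, with $V_{T+1}\ge0$. The potential $\Phi_t(y)=V_t+\gamma\log(1/q_t(y))$ must satisfy, at every history,

$$\ell_f(p_t)+\mathbb E_f[\Phi_{t+1}(y)\mid H_{t-1}]\le\Phi_t(y)\qquad(y\in\mathcal Y,\ f\in\Omega_y).\tag{1}$$

The *value* of the certificate is $\max_y\Phi_1(y)$. The certificate has *posterior updates* if there are history-dependent beliefs $\nu_t$ on pairs $(f,y)$ with $f\in\Omega_y$ such that

$$q_{t+1}(y)\propto\nu_t(y)\int\phi(O_t-f(X_t))\,\nu_t(df\mid y).$$

By backward induction $\Phi_t\ge0$. Summing (1) shows that the value bounds the worst-case regret. The belief may be chosen afresh in every round, and its marginal need not equal $q_t$.

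Let $\mathsf B_T^\gamma(\chi)$ be the infimum of the values of certificates with posterior updates, and set

$$\mathsf U_T(\chi)=\inf_{\gamma>0}\mathsf B_T^\gamma(\chi),\qquad \mathsf U_T^\star=\inf_\chi\mathsf U_T(\chi).$$

**Remark 2.2 (Relation to the Bellman program).** Inequality (1) says that the bracket of Xu (2026, Section 4) is nonpositive. The Bellman value $W^\gamma$ on any sufficient state, with an $\epsilon$-optimal selector, gives the certificate $V_t=W_t^\gamma+(T+1-t)\epsilon$. Conversely, every certificate is a supersolution on the full history. Thus $\mathsf B_T^\gamma(\chi)$ is the best bound $W_1^\gamma+\gamma\max_y\log(1/q_1(y))$ available from AIR controls.

Surely calibrated comparison sets do not improve it. All history laws are equivalent, so such sets give (1) for a countable dense subset of each cell outside one null set. Fatou's lemma extends (1) to the whole cell, and null sets do not affect our proofs.

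### 2.3 The one-step certificate

For a belief $\nu$ on $(F,Y)$, let $\mathcal I_\nu(p)=I(Y;F(X)+\xi\mid X)$, where $X\sim p$ is independent of $(F,Y)$. We use the following known result.

**Lemma 2.3 (AIR saddle; Xu and Zeevi, 2025; Xu, 2026).** *Suppose the cells are compact and $\mathcal R\subseteq\mathcal X$ is finite. Then*

$$\mathsf B_T^\gamma(\chi)\le\gamma L+T\sup_\nu\min_{p\in\Delta(\mathcal R)}\{\mathbb E_\nu\ell_F(p)-\gamma\mathcal I_\nu(p)\},$$

*using continuation values that depend only on $t$. Moreover,*

$$\mathcal I_\nu(p)\ge\tfrac14\,\mathbb E_{x\sim p}\operatorname{Var}_\nu\big(\mathbb E[F(x)\mid Y]\big).$$

Both statements are established in the proof of Theorem 6.1 of Xu (2026). That proof is written for action cells, but these steps use only compactness of the cells and continuity of the loss.

## 3 Unrestricted updates: an exact identity

In the *switching game* for $\chi$, an adversary secretly fixes $y$ and then chooses $f_t\in\Omega_y$ as a function of $H_{t-1}$. The learner observes $f_t(X_t)+\xi_t$ and pays $\sum_t\ell_{f_t}(X_t)$. This is the restricted environment of Liu, Wei and Zimmert (2025). Let $\mathfrak R_T^\chi$ be its minimax value.

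**Proposition 3.1 (Exactness).** *For every $\chi$ and $\gamma$, the infimum of the values of all certificates lies in $[\mathfrak R_T^\chi,\ \mathfrak R_T^\chi+\gamma L]$. Moreover, $\inf_\chi\mathfrak R_T^\chi=\mathfrak R_T^\star$.*

*Proof.* See Appendix A.1.

Hence any gap between $\mathsf U_T^\star$ and $\mathfrak R_T^\star$ disappears when the requirement of posterior updates is dropped.

## 4 Posterior updates: code length and long-run value

### 4.1 A Kraft inequality

At the terminal time, $\sum_ye^{-\Phi_{T+1}(y)/\gamma}\le1$. One might expect no trace of this constraint at time one when the horizon is long enough to learn the index. Under posterior updates it survives, with only a change of constant. Throughout, $\beta=10^4$; we have not optimized this number.

**Theorem 4.1 (Kraft inequality).** *Every certificate with posterior updates satisfies, at every time and history,*

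$$\sum_{y\in\mathcal Y}\exp\{-\beta\,\Phi_t(y)/\gamma\}\le1.$$

*Proof.* See Appendix A.2.

The reason is that Bayes' rule fixes how differences of the potential respond to an observation. For a belief $\nu$, put

$$h_y(x,o)=\log\int e^{of(x)-f(x)^2/2}\,\nu(df\mid y).$$

This function is $1$-Lipschitz in $o$ and lies in $[-|o|-\frac12,\,|o|]$. If $\nu$ is the belief in round $t$, then

$$\Phi_{t+1}(y)+\gamma\log\nu(y)+\gamma h_y(X_t,O_t)\quad\text{does not depend on }y.\tag{2}$$

A misleading observation therefore raises the potential of the true cell relative to the others. The continuation value is common to all cells and cannot undo this.

### 4.2 A one-step formula

A control $u$ consists of an action law $p$ and conditional beliefs $\nu(\cdot\mid y)$ on the cells. For $\mu\in\Delta(\mathcal Y)$, let $\bar h=\sum_z\mu(z)h_z$ and define

$$c_y(\mu,u)=\sup_{f\in\Omega_y}\big\{\ell_f(p)-\gamma\,\mathbb E_f[(h_y-\bar h)(X,O)]\big\},$$

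$$g_\gamma(\chi)=\sup_\mu\inf_u\sum_y\mu(y)\,c_y(\mu,u).$$

**Theorem 4.2 (Value of the posterior-update program).** *For every index, multiplier and horizon,*

$$\max\Big\{Tg_\gamma(\chi),\ \frac{\gamma L}{\beta}\Big\}\le\mathsf B_T^\gamma(\chi)\le Tg_\gamma(\chi)+\gamma L+8(1+\gamma)\sqrt{TL}.$$

*In particular, $\mathsf B_T^\gamma(\chi)/T\to g_\gamma(\chi)$ as $T\to\infty$.*

*Proof.* See Appendix A.3.

### 4.3 Model-index specialization

For finite $\mathcal X$ and $\Omega$, the squared-loss DEC of Foster et al. (2021) is, by the minimax theorem,

$$\operatorname{dec}_\gamma=\sup_{\mu\in\Delta(\Omega)}\min_x\{\mathbb E_\mu\ell_F(x)-\gamma\operatorname{Var}_\mu F(x)\}.$$

Up to constants, the corresponding one-step regret bound is $\mathsf D_T=\inf_\gamma\{T\operatorname{dec}_\gamma+\gamma\log|\Omega|\}$.

**Corollary 4.3 (Lookahead gains at most a constant).** *For the model index, $g_\gamma=\operatorname{dec}_\gamma$. At every horizon,*

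$$\mathsf D_T/(1+\beta)\le\mathsf U_T(\chi)\le4\mathsf D_T.$$

*Proof.* Here $h_f(x,o)=of(x)-f(x)^2/2$, so $\sum_f\mu(f)\,\mathbb E_f[h_f-\bar h]=\mathbb E_{x\sim p}\operatorname{Var}_\mu F(x)$. Adding the two lower bounds of Theorem 4.2 gives $T\operatorname{dec}_\gamma+\gamma L\le(1+\beta)\mathsf B_T^\gamma$. For the upper bound, apply Lemma 2.3 with multiplier $4\gamma$. ∎

## 5 Applications: kernel bandits

Let $k$ be a continuous kernel on $\mathcal X$ with $k(x,x)\le1$. Let $\Omega$ be the unit ball of its reproducing kernel Hilbert space, and write $\varphi(x)=k(x,\cdot)$.

### 5.1 A bound for every kernel

**Theorem 5.1 (Finite-marginal AIR is within $T^{1/6}$ of minimax).** *For any kernel and horizon, let $\mathcal R$ minimize $\varepsilon_{\mathcal R}$ among sets of at most $\exp(11T^{1/3})$ actions. Then*

$$\mathsf U_T(\chi_{\mathcal R})\le250\,T^{1/6}\,\mathfrak R_T^\star.$$

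*The one-step certificates of Lemma 2.3 suffice.*

*Proof.* See Appendix A.4.

The size limit on $\mathcal R$ does not depend on the kernel. For comparison, Xu (2026) shows that two globally calibrated GP-UCB rules can exceed minimax regret by a factor $T^\alpha$ for any $\alpha<1/4$.

### 5.2 A separation for every index

For $K\ge2$ and $r\ge0$, define a kernel on $[K]\times\{\pm1\}^r$ by

$$k_{K,r}\big((i,v),(i',v')\big)=\frac12\mathbf 1\{i=i'\}+\frac{\langle v,v'\rangle}{2r},$$

omitting the second term when $r=0$. The first factor hides a good arm among $K$, which forces a large multiplier. The second forces any useful index to have length of order $r$. By the Kraft inequality, the program pays the product.

**Theorem 5.2 (Product kernels).** *For $k_{K,r}$ with $r\le K$, and every $T$,*

$$\mathsf U_T^\star\asymp\min\Big\{T,\sqrt{KT(r+\log K)}\Big\},\qquad \mathfrak R_T^\star\le17(\sqrt K+r)\sqrt T,$$

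*with universal constants. The same bounds, with $r=0$, hold for $\Omega=[0,1]^K$.*

*Proof.* See Appendix A.5.

Taking $r=\lceil T^{1/3}\rceil$ and $K=r^2$ gives a linear Bellman bound and minimax regret at most $68T^{5/6}$. Together with Theorem 5.1, this determines the worst case.

**Corollary 5.3 (Price of posterior updates).** *For $T\ge2$, with the supremum over nonconstant kernels and their domains,*

$$\sup_k\ \mathsf U_T^\star/\mathfrak R_T^\star\asymp T^{1/6}.$$

**Theorem 5.4 (Fixed-kernel separation).** *There are a compact abelian group, a continuous translation-invariant kernel on it, and horizons $T_m\to\infty$ such that*

$$\mathfrak R_{T_m}^\star=O(T_m^{5/6}),\qquad \mathsf U_{T_m}^\star\ge c\,T_m/\log T_m$$

*for a universal $c>0$.*

*Proof.* See Appendix A.6.

### 5.3 Resolved and open questions

With AIR controls, the sandwich of Xu (2026, Theorem A.8) cannot close up to universal constants even for Gaussian multi-armed bandits. On kernels it can remain polynomially open for every index. By contrast, the posterior-averaged recursion in that paper tends to the Bayes risk as $\gamma\to0$. The passage from Bayesian to fixed-truth bounds is thus lossless for one step, by Lemma 2.3, but not for the dynamic program.

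Our lower bounds concern the guarantee that the program certifies. They do not assert that its policy incurs this regret under a stationary truth; that question remains open. They also use one constant multiplier, a nonnegative terminal value, and beliefs supported in their own cells. Sums of potentials with different multipliers are not covered. Finally, the error term in Theorem 4.2 can dominate when $\gamma$ grows with $T$, so we do not claim that lookahead is useless for every index on every class.

## 6 Conclusion

The strength of the log-penalized Bellman program depends on its update rule. Unrestricted updates make it exact. Posterior updates preserve a constant fraction of the code length at every horizon and reduce the model-index program to the DEC bound. For kernel bandits they cost a factor of order $T^{1/6}$ in the worst case, and a one-step action-index policy already attains that factor.

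## Appendix A Proofs

### A.1 Proof of Proposition 3.1

Summing (1) along any switching strategy shows that the value of a certificate is at least $\mathfrak R_T^\chi$.

Conversely, fix an algorithm. Put $R_{T+1}(y)=0$ and

$$R_t(y)=\sup_{f\in\Omega_y}\{\ell_f(p_t)+\mathbb E_f[R_{t+1}(y)\mid H_{t-1}]\}.$$

The expression in braces is continuous in $f$. The supremum may therefore be taken over a countable set and is measurable. By backward induction, $R_1(y)$ is the algorithm's worst switching loss in cell $y$. Set

$$Z_t=\sum_ye^{-R_t(y)/\gamma},\qquad q_t(y)=e^{-R_t(y)/\gamma}/Z_t,\qquad V_t=\gamma\log(|\mathcal Y|/Z_t).$$

Then $V_{T+1}=0$ and $\Phi_t(y)=R_t(y)+\gamma L$, so (1) holds. Optimizing the algorithm proves the first claim.

Clearly $\mathfrak R_T^\chi\ge\mathfrak R_T^\star$. Now take cells of uniform diameter at most $\delta$, and compare a switching strategy with a fixed member of its cell. The losses differ by at most $2\delta$ per round. By Pinsker's inequality, the history laws differ by at most $\delta\sqrt T/2$ in total variation. Hence $\mathfrak R_T^\chi\le\mathfrak R_T^\star+2\delta T+\delta T^{3/2}$. Let $\delta\to0$. ∎

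### A.2 Proof of Theorem 4.1

The main step says that a sufficiently overconfident posterior gains nothing in expected log score.

**Lemma A.1.** *For $y\in\mathcal Y$, let $P_y$ be the density of a mixture of laws $N(m,1)$ with $|m|\le1$. Let $Q(y\mid o)\propto\alpha_yP_y(o)^\beta$, with arbitrary $\alpha_y>0$. Then*

$$Z:=\sum_y\exp\Big\{\int P_y(o)\log Q(y\mid o)\,do\Big\}\le1.$$

*Proof.* **Step 1: symmetrization removes the weights.** Let $\mu(y)$ be the $y$th summand divided by $Z$. Draw $Y\sim\mu$ and $O\sim P_Y$. Then $\log Z=H(Y)+\mathbb E\log Q(Y\mid O)$.

Take an independent copy $(Y',O')$ and define

$$\Lambda=\log\frac{P_Y(O)P_{Y'}(O')}{P_{Y'}(O)P_Y(O')},$$

$$S(y,y'\mid o,o')=\tfrac12\big[Q(y\mid o)Q(y'\mid o')+Q(y'\mid o)Q(y\mid o')\big].$$

At $(Y,Y',O,O')$ the two products in $S$ have ratio $e^{\beta\Lambda}$, whatever the weights $\alpha_y$. With $b=\beta/2$, this gives

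$$Q(Y\mid O)\,Q(Y'\mid O')=S(Y,Y'\mid O,O')\,\frac{e^{b\Lambda}}{\cosh(b\Lambda)}.$$

Since $S$ is a conditional probability law, $\mathbb E\log S\le-2H(Y\mid O)$. By convexity of relative entropy, $2I(Y;O)\le2\,\mathbb E\,\mathrm{KL}(P_Y\|P_{Y'})=\mathbb E\Lambda$. Therefore

$$2\log Z\le\mathbb E\big[(1+b)\Lambda-\log\cosh(b\Lambda)\big].\tag{3}$$

We show that the right side is nonpositive conditionally on $(Y,Y')=(y,y')$.

**Step 2: a pointwise bound.** Put $w(s)=s\tanh(s/2)$. Exchanging $O$ and $O'$ negates $\Lambda$ and multiplies their joint density by $e^{-\Lambda}$. Given $|\Lambda|$, the sign of $\Lambda$ therefore has mean $\tanh(|\Lambda|/2)$. Hence $\mathbb E\Lambda=\mathbb Ew(\Lambda)$.

The variational formula on two points gives $\log\cosh z\ge z\tau-\tau^2$ for $|\tau|\le1$. Take $z=b\Lambda$ and $\tau=\tanh\Lambda$, and use

$$\tanh^2s\le s\tanh s=w(s)\Big(1+\frac1{\cosh s}\Big)\le2w(s).$$

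The right side of (3) is then at most

$$3\,\mathbb Ew(\Lambda)-b\,\mathbb E\frac{w(\Lambda)}{\cosh\Lambda}.$$

As $b=5000$, it suffices to prove

$$\mathbb Ew(\Lambda)\le1020\,\mathbb E\frac{w(\Lambda)}{\cosh\Lambda}.\tag{4}$$

**Step 3: large likelihood ratios do not dominate.** Write $(o,o')=(v+t,v-t)$ and fix $v$. We prove (4) for the integral over $t\ge0$; the other half-line is symmetric.

Each $\log(P_y/\phi)$ is $1$-Lipschitz. Hence $\Lambda$ is $4$-Lipschitz in $t$, and it vanishes at $t=0$. The density $G(t)=P_y(v+t)P_{y'}(v-t)$ satisfies $(\log G)'\le2-2t$. Consequently,

$$G(s+u)\le G(s)\,e^{2u-u^2}\qquad(s,u\ge0).$$

If $|\Lambda|$ never reaches $2$, the claim holds with constant $\cosh2$. Otherwise let $t_0\ge1/2$ be the first point where it does. On $J=[t_0-\frac14,t_0]$ we have $|\Lambda|\ge1$, so $w(\Lambda)\ge0.46$. For each $s\in J$, using $w(\Lambda)\le|\Lambda|$,

$$\int_{t_0}^\infty w(\Lambda)G\le G(s)\int_0^\infty(2+4u)e^{2u-u^2}du\le(6e\sqrt\pi+2)\,G(s)\le31\,G(s).$$

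Averaging over $s\in J$ bounds this tail by $(124/0.46)\int_Jw(\Lambda)G$. Thus

$$\int_0^\infty w(\Lambda)G\le271\int_0^{t_0}w(\Lambda)G\le271\cosh(2)\int_0^\infty\frac{w(\Lambda)}{\cosh\Lambda}\,G.$$

Since $271\cosh2<1020$, integration over $v$ proves (4). ∎

We prove the theorem by backward induction. At time $T+1$ the sum is at most $\sum_yq_{T+1}(y)^\beta\le1$.

Suppose the claim holds at time $t+1$, and fix a history with control $(p,\nu)$. Positivity of $q_{t+1}$ gives $\nu(y)>0$. For each action $x$, let $P_{y,x}$ be the predictive density under $\nu(\cdot\mid y)$, and let $Q_x(y\mid o)\propto\nu(y)^\beta P_{y,x}(o)^\beta$.

By (2), the numbers $e^{-\beta\Phi_{t+1}(y)/\gamma}$ are proportional to $Q_x(y\mid o)$. Their sum is at most one, so each is at most $Q_x(y\mid o)$. Average (1) over $f\sim\nu(\cdot\mid y)$ and drop the nonnegative loss:

$$-\frac\beta\gamma\,\Phi_t(y)\le\mathbb E_{x\sim p}\int P_{y,x}(o)\log Q_x(y\mid o)\,do.$$

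Exponentiate, apply Jensen's inequality in $x$, and sum over $y$. Lemma A.1 bounds the sum by one. ∎

### A.3 Proof of Theorem 4.2

**Lower bounds.** Theorem 4.1 at $t=1$ gives $\max_y\Phi_1(y)\ge\gamma L/\beta$.

Fix $\mu$ and put $g=\inf_u\sum_y\mu(y)c_y(\mu,u)$. We claim that $\sum_y\mu(y)\Phi_t(y)\ge(T+1-t)g$ at every history. This holds at $T+1$. By (2),

$$\Phi_{t+1}(y)=\sum_z\mu(z)\Phi_{t+1}(z)-\gamma(h_y-\bar h)-\gamma\Big[\log\nu(y)-\sum_z\mu(z)\log\nu(z)\Big].$$

Insert this into (1) and apply the induction hypothesis to the first term. Take the supremum over $f\in\Omega_y$, then average over $y\sim\mu$. The last bracket averages to zero, which proves the claim. Maximizing over $\mu$ gives $\mathsf B_T^\gamma\ge Tg_\gamma$.

**Upper bound.** Fix $\epsilon>0$ and $0<\theta\le1/\gamma$. Maintain scores $S_t\in\mathbb R^{\mathcal Y}$, with $S_1=0$, and set

$$q_t\propto e^{S_t/\gamma},\qquad\mu_t\propto e^{\theta S_t},\qquad\Psi_t=\frac1\theta\log\sum_ye^{\theta S_t(y)}.$$

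Choose a control $u$ with $\sum_y\mu_t(y)c_y\le g_\gamma+\epsilon$, where $c_y=c_y(\mu_t,u)$. The objective is Lipschitz in $\mu$, uniformly in $u$. Finitely many controls therefore suffice, and the choice is measurable. Update

$$S_{t+1}(y)=S_t(y)+D_y,\qquad D_y=c_y+\gamma(h_y-\bar h)(X_t,O_t).$$

This is a posterior update whose belief has marginal proportional to $q_t(y)e^{c_y/\gamma}$.

Under any truth, $\max_{y,z}|h_y-h_z|\le2|O_t|+\frac12$, which has $L^2$ norm at most $10/3$. Hence $c_y\in[-10\gamma/3,\,2+10\gamma/3]$, and $\max_yD_y-\min_yD_y$ has $L^2$ norm at most $2+10\gamma$. Also $\sum_y\mu_t(y)D_y=\sum_y\mu_t(y)c_y$. Hoeffding's lemma under $\mu_t$ now gives

$$\mathbb E_f[\Psi_{t+1}-\Psi_t\mid H_{t-1}]\le g':=g_\gamma+\epsilon+\theta(2+10\gamma)^2/8.$$

By the definition of $c_y$, we have $\ell_f(p_t)\le\mathbb E_f[D_y\mid H_{t-1}]$ for $f\in\Omega_y$. Thus

$$\Phi_t(y)=(T+1-t)g'+\Psi_t-S_t(y)$$

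satisfies (1). Its terminal continuation value is $\Psi_{T+1}-\gamma\log\sum_ye^{S_{T+1}(y)/\gamma}$, which is nonnegative because $\theta\le1/\gamma$.

The value of this certificate is $Tg'+L/\theta$. Take $\theta=\min\{1/\gamma,\ \sqrt{8L/T}/(2+10\gamma)\}$, or let $\theta\to0$ if $L=0$. Finally let $\epsilon\to0$. ∎

### A.4 Proof of Theorem 5.1

For a law $\lambda$ on $\mathcal X$, put

$$\varphi_\lambda=\mathbb E_\lambda\varphi,\qquad A_\lambda=I+T\,\mathbb E_\lambda[\varphi\otimes\varphi],\qquad s^2=\sup_\lambda\mathbb E_\lambda\|\varphi-\varphi_\lambda\|_{A_\lambda^{-1}}^2.$$

Fix $R>\mathfrak R_T^\star$ and an algorithm with worst-case regret at most $R$. We bound the certificate in terms of $s$ and $\mathcal R$, and then use this algorithm to control both.

**Step 1: the certificate.** Fix a belief $\nu$ for $\chi_{\mathcal R}$. Let $\lambda$ be the law of $Y$, and put $m_y=\mathbb E[F\mid Y=y]-\mathbb EF$. Then $\mathbb Em_Y=0$ and $\mathbb E\|m_Y\|^2\le1$. Lemma 2.3 gives $\mathbb E\|m_Y\|_{A_\lambda}^2\le1+4T\mathcal I_\nu(\lambda)$. By Cauchy–Schwarz,

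$$\mathbb E_\nu\ell_F(\lambda)-\varepsilon_{\mathcal R}\le\mathbb E\langle m_Y,\varphi(Y)-\varphi_\lambda\rangle\le s\sqrt{1+4T\mathcal I_\nu(\lambda)}\le s+\frac{Ts^2}\gamma+\gamma\mathcal I_\nu(\lambda).$$

Applying Lemma 2.3 and optimizing $\gamma$ yields, for any finite $\mathcal R$,

$$\mathsf U_T(\chi_{\mathcal R})\le T\varepsilon_{\mathcal R}+Ts\big(1+2\sqrt{\log|\mathcal R|}\big).\tag{5}$$

**Step 2: $Ts\le32R$.** Let $\pi$ be the algorithm's average action law under $f=0$, and put $\sigma=\max_x\|\varphi(x)-\varphi_\pi\|_{A_\pi^{-1}}$. If $\sigma=0$ then $s=0$. Otherwise take a maximizer $x$ and set

$$f=A_\pi^{-1}(\varphi(x)-\varphi_\pi)/(2\sigma).$$

Then $\|f\|_{A_\pi}=1/2$. So $f\in\Omega$, and $\mathrm{KL}(\mathbb P_0\|\mathbb P_f)=\frac T2\mathbb E_\pi f^2\le1/8$. The two history laws are thus within $1/4$ in total variation.

Also $|f(x')-\mathbb E_\pi f|\le\sigma/2$ for all $x'$, and $f(x)-\mathbb E_\pi f=\sigma/2$. Hence $0\le\ell_f\le\sigma$ and $\ell_f(\pi)=\sigma/2$. Changing measure gives

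$$R\ge T\sigma/2-T\sigma/4=T\sigma/4.$$

It remains to show $s\le8\sigma$. Fix $\lambda$.

Suppose first that $\sigma\ge1/(4\sqrt T)$. For $B=A_\lambda-I$ and $C=A_\pi-I$, operator monotonicity gives

$$\operatorname{tr}[B(I+B)^{-1}]\le\operatorname{tr}[(B+C)(I+B+C)^{-1}]\le\operatorname{tr}[(B+C)A_\pi^{-1}].$$

Since $A_\pi\succeq T\varphi_\pi\otimes\varphi_\pi$, every feature has $A_\pi^{-1}$-norm at most $\sigma+T^{-1/2}\le5\sigma$. Therefore $\mathbb E_\lambda\|\varphi\|_{A_\lambda^{-1}}^2\le50\sigma^2$, and centering can only decrease this.

Suppose next that $\sigma<1/(4\sqrt T)$. Every $g$ in the Hilbert space has oscillation at most $2\sigma\|g\|_{A_\pi}$. Hence $\|g\|_{L^2(\pi)}\le\|g\|_{L^2(\lambda)}+2\sigma\|g\|_{A_\pi}$, and

$$\|g\|_{A_\pi}\le\|g\|_{A_\lambda}+2\sigma\sqrt T\,\|g\|_{A_\pi}\le\|g\|_{A_\lambda}+\tfrac12\|g\|_{A_\pi}.$$

So $A_\lambda^{-1}\preceq4A_\pi^{-1}$, and $\mathbb E_\lambda\|\varphi-\varphi_\lambda\|_{A_\lambda^{-1}}^2\le4\sigma^2$.

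**Step 3: a law that often hits a good action.** Put $b=T^{-1/6}$, $\eta=b/\sqrt T$ and $\varepsilon=R/(bT)$. Define the online least-squares predictor

$$\hat f_1=0,\qquad\hat f_{t+1}=\hat f_t+\eta\,(O_t-\hat f_t(X_t))\,\varphi(X_t).$$

Let $\mathbb Q$ be the algorithm's history law when $O_t$ is drawn from $N(\hat f_t(X_t),1)$. This law does not depend on the truth.

Fix $f\in\Omega$ and run the algorithm under the scaled truth $bf$. With $e_t=bf(X_t)-\hat f_t(X_t)$,

$$\mathbb E\|\hat f_{t+1}-bf\|^2\le\mathbb E\|\hat f_t-bf\|^2-2\eta\,\mathbb Ee_t^2+\eta^2(\mathbb Ee_t^2+1).$$

Since $\eta\le1$, summing gives

$$\mathrm{KL}(\mathbb P_{bf}\|\mathbb Q)=\frac12\sum_t\mathbb Ee_t^2\le\frac12\Big(\frac{b^2}\eta+\eta T\Big)=T^{1/3}.$$

Let $\tau$ be a uniformly random round, and let $\rho$ be the law of $X_\tau$ under $\mathbb Q$. Under $bf$ we have $\mathbb E\ell_f(X_\tau)\le\varepsilon$. So $\ell_f(X_\tau)\le2\varepsilon$ with probability at least $1/2$. Data processing gives $\frac12\log(1/\rho\{\ell_f\le2\varepsilon\})-\log2\le T^{1/3}$. That is,

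$$\rho\{\ell_f\le2\varepsilon\}\ge\delta:=\tfrac14e^{-2T^{1/3}}\qquad\text{for all }f\in\Omega.$$

**Step 4: a retained set.** Let $D$ be the diameter of $\varphi(\mathcal X)$. Some $f\in\Omega$ has oscillation $D$, and the first-round regrets under $f$ and $-f$ sum to $D$. Thus $D\le2R$ and $D/\varepsilon\le2T$.

Draw $Z_1,\dots,Z_n$ independently from $\rho$, and let $\psi_f=\min\{1,(3-\ell_f/\varepsilon)_+\}$. Then $\mathbb E_\rho\psi_f\ge\delta$. For a fixed $x_0$,

$$\ell_f(z)=\ell_f(x_0)+\langle f,\varphi(x_0)-\varphi(z)\rangle,\qquad0\le\ell_f(x_0)\le D.$$

The Rademacher average of the class $\{\ell_f\}$ is therefore at most $2D/\sqrt n$. Symmetrization and contraction give

$$\mathbb E\sup_f\Big[\mathbb E_\rho\psi_f-\frac1n\sum_{i=1}^n\psi_f(Z_i)\Big]\le\frac{4D}{\varepsilon\sqrt n}\le\frac{8T}{\sqrt n}.$$

This is less than $\delta$ once $n>(32Te^{2T^{1/3}})^2$. Since $\log T\le3(T^{1/3}-1)$, the choice $n=\lfloor e^{11T^{1/3}}\rfloor$ suffices. Some sample then has $\sum_i\psi_f(Z_i)>0$ for every $f$, so its truncation error is at most $3\varepsilon$.

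The minimizing set in the theorem exists by compactness and is at least as good. Substituting into (5),

$$\mathsf U_T(\chi_{\mathcal R})\le3T^{1/6}R+32R\,(1+2\sqrt{11}\,T^{1/6})\le250\,T^{1/6}R.$$

Let $R\downarrow\mathfrak R_T^\star$. ∎

### A.5 Proof of Theorem 5.2

**Lemma A.2.** *Suppose $x\mapsto(i,v)$ maps $\mathcal X$ onto $[K]\times\{\pm1\}^r$. Suppose that, for some $a>0$, the class $\Omega$ contains*

- *$a\mathbf 1\{i=j\}$ for $j\in[K]$;*
- *$a\mathbf 1\{i=1\}+2a\mathbf 1\{i=j\}$ for $2\le j\le K$;*
- *$a\langle u,v\rangle/r$ for $u\in\{\pm1\}^r$, if $r\ge1$.*

*Then $\mathsf U_T^\star\ge\min\{aT/4,\ 10^{-3}\sqrt{aKT(r+\log K)}\}$.*

*Proof.* Take a certificate with posterior updates and value $B<aT/4$. Assign each listed function to one cell containing it. For a random listed function $F$, let $Y$ be its cell.

*The index is long.* Averaging (1) over $F$ given $Y=y$ and iterating gives $\Phi_1(y)\ge T\min_x\mathbb E[\ell_F(x)\mid Y=y]$. So there are actions $x_y$ with $\mathbb E\ell_F(x_Y)<a/4$.

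For $F$ uniform on the first family, $\mathbb E\ell_F(x_Y)\ge a(1-|\mathcal Y|/K)$. Hence $|\mathcal Y|>3K/4\ge\sqrt K$.

For $F$ uniform on the third family, the maximal inequality for Rademacher sums gives $\mathbb E\ell_F(x_Y)\ge a(1-\sqrt{2L/r})$. Hence $L\ge r/4$. Together these give

$$L\ge(r+\log K)/6.$$

*The multiplier is large.* In the definition of $g_\gamma$, take $\mu$ to be the law of $Y$, and bound each supremum below by a conditional average. For an independent copy $F'$ of $F$, the averaged score term at action $x$ equals

$$\mathbb E\big[h_Y(x,F(x)+\xi)-h_Y(x,F'(x)+\xi)\big].$$

Each $h_y$ is $1$-Lipschitz in its second argument. For every index, therefore,

$$g_\gamma\ge\min_x\big\{\mathbb E\ell_F(x)-\gamma\,\mathbb E|F(x)-F'(x)|\big\}.$$

Put $\epsilon=\min\{1/4,(K-1)/(8\gamma)\}$. Let $F=a\mathbf 1\{i=1\}$ with probability $1-\epsilon$, and otherwise let $F$ be uniform on the second family. At an action with $i=1$, the expression in braces equals $\epsilon a$. At any other action it is at least

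$$\frac{3a}4-\frac{4a\gamma\epsilon}{K-1}\ge\frac a4.$$

Theorem 4.2 gives $B\ge\epsilon aT$. Since $B<aT/4$, it follows that $B\ge aT(K-1)/(8\gamma)$. Multiplying by $B\ge\gamma L/\beta$ yields

$$B^2\ge\frac{aKT(r+\log K)}{96\beta}.\qquad∎$$

**Lemma A.3.** *On $\prod_j[K_j]$, some algorithm has regret at most $12\sum_j\sqrt{K_jT}$ for all additive functions $f(x)=\sum_jf_j(x_j)$ with $|f|\le1$.*

*Proof.* We use a standard result. For $K$ arms with adaptively chosen rewards in $[0,1]$, mirror descent with the $1/2$-Tsallis entropy has expected regret at most $\sqrt{8KT}$ against each fixed arm (Bubeck and Cesa-Bianchi, 2012, Chapter 5).

Run one independently randomized copy on each coordinate, and give every copy the reward $\mathbf 1\{O_t>0\}$. Copy $j$ faces the reward vector $z\mapsto\mathbf 1\{f(z,X_{t,-j})+\xi_t>0\}$, which is conditionally independent of its current draw.

The normal distribution function has slope at least $\phi(1)$ on $[-1,1]$. So the expected regret of copy $j$ against a maximizer of $f_j$ is at least $\phi(1)\,\mathbb E\sum_t[\max f_j-f_j(X_{t,j})]$. Sum over $j$ and use $\sqrt8/\phi(1)<12$. ∎

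The unit ball of $k_{K,r}$ consists of the functions

$$f(i,v)=\frac1{\sqrt2}\Big(\alpha_i+\frac{\langle\vartheta,v\rangle}{\sqrt r}\Big),\qquad\|\alpha\|^2+\|\vartheta\|^2\le1.$$

Lemma A.2 applies with $a=1/4$, and Lemma A.3 gives the minimax bound.

For the upper bound on $\mathsf U_T^\star$, the feature dimension is $K+r\le2K$, so $Ts^2\le2K$. Apply (5) with $\mathcal R=\mathcal X$, and note that the one-cell index gives $\mathsf U_T^\star\le2T$.

For $\Omega=[0,1]^K$, both lemmas apply with $r=0$. The upper bound follows from the certificate of value $2\sqrt{KT\log K}$ in Xu (2026, Theorem 6.1). ∎

### A.6 Proof of Theorem 5.4

Set $r_0=1$ and $w_1=1/2$. Given $w_m$, choose an integer $r_m\ge2r_{m-1}$ such that $T_m=r_m^3$ satisfies $\log T_m\ge1/w_m$. Put $w_{m+1}=w_m/T_m$. On the compact group $\mathcal X=\prod_m(\mathbb Z_{r_m^2}\times\{\pm1\}^{r_m})$, define

$$k(x,x')=\sum_mw_m^2\,k_{r_m^2,\,r_m}(x_m,x_m').$$

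The series converges uniformly. Hence $k$ is continuous, translation invariant and bounded by one. Its unit ball consists of the functions $\sum_mw_mf_m(x_m)$ with $\sum_m\|f_m\|^2\le1$.

Apply Lemma A.2 to factor $m$, with $a=w_m/4$. This gives $\mathsf U_{T_m}^\star\ge cw_mT_m\ge cT_m/\log T_m$.

For the minimax bound, freeze all factors after the $m$th. This costs at most $2\sum_{l>m}w_l\le2/T_m$ per round. On the remaining factors, Lemma A.3 gives regret at most

$$34\sum_{l\le m}r_l\sqrt{T_m}\le68\,r_m\sqrt{T_m}=68\,T_m^{5/6}.\qquad∎$$

## Statement on the use of generative AI and mathematical provenance

This paper, including its proofs, was produced by an AI system.

**The program and its value.** The potential, the Bellman program, finite-marginal truncation and the gluing of separated scales are from Xu (2026). The one-step saddle is due to Xu and Zeevi (2025), building on Lattimore and György (2021). Proposition 3.1 applies the familiar device of using promised continuation payoffs as the state (Abreu, Pearce and Stacchetti, 1990; De Meyer, 1996). The upper bound in Theorem 4.2 is an approachability argument in the manner of Blackwell (1956). We know of no earlier form of Theorem 4.1 or Corollary 4.3.

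**Kernel bandits.** Step 1 of Appendix A.4 is a regularized version of the information-ratio bound of Russo and Van Roy (2016). Step 2 is a variant of the lower bound of Ma and Scarlett (2026), with a constant that does not depend on the kernel. Step 3 combines the fractional covering argument of Chen et al. (2024) with the least-squares analysis of Cesa-Bianchi, Long and Warmuth (1996).

Rates of order $\sum_j\sqrt{K_jT}$ on product sets are known up to logarithms (Maiti et al., 2025). Audibert, Bubeck and Lugosi (2014) used two subproblems that need different learning rates to defeat exponential weights. The contributions here are the lower bound over all indices and continuation values and the matching bound for every kernel.

## References

- Abreu, D., Pearce, D., and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.
- Audibert, J.-Y., Bubeck, S., and Lugosi, G. (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research* 39.
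- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.
- Bubeck, S., and Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning* 5.
- Cesa-Bianchi, N., Long, P., and Warmuth, M. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks* 7.
- Chen, F., Foster, D., Han, Y., Qian, J., Rakhlin, A., and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
- Chowdhury, S. R., and Gopalan, A. (2017). On kernelized multi-armed bandits. *ICML*.
- De Meyer, B. (1996). Repeated games, duality and the central limit theorem. *Mathematics of Operations Research* 21.
- Devraj, A., Van Roy, B., and Xu, K. (2021). A bit better? Quantifying information for bandit learning. arXiv:2102.09488.
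- Foster, D., Kakade, S., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Lattimore, T., and György, A. (2021). Mirror descent and the information ratio. *COLT*.
- Liu, H., Wei, C.-Y., and Zimmert, J. (2025). Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974.
- Ma, C., and Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Maiti, A., Fan, Z., Jamieson, K., Ratliff, L., and Farina, G. (2025). Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461.
- Rajaraman, N., Han, Y., Jiao, J., and Ramchandran, K. (2023). Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.
- Russo, D., and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17.
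- Xu, Y. (2026). Bellman-sufficient information complexity. arXiv:2606.11171.
- Xu, Y., and Zeevi, A. (2025). Bayesian design principles for frequentist sequential learning. *Journal of the ACM*.
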